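\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recursive Distillation with Memory: An Exact Characterization of Error Curves Under Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recursive meta-distillation, each student is fitted to a mixture of a base teacher, with anchor weight $\alpha$, and earlier students, with weights $v_1,\dots,v_m$ indexed by age. If students can represent these mixtures, every choice of weights gives geometric convergence. We ask what the weights guarantee when the student class is arbitrary.

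The answer depends on one number, $\rho=\max_j v_{j+1}/v_j$. A nonnegative sequence $(d_g)$ is a uniform limit of teacher--student KL error curves if and only if $\sum_{h=1}^{g}\rho^{g-h}(d_{h-1}-d_h)\ge0$ for every $g$. The anchor weight does not enter. For $\rho<1$ the error converges. For $\rho=1$ it never exceeds its initial value and obeys no other constraint. For $\rho>1$ it can diverge like $\rho^g/g^2$, though not like $\rho^g/g$. This divergence occurs for every $\alpha<1$, in a fixed class that contains the teacher, with every student the unique global minimizer of its loss.

Over finite horizons, one input and $m+6$ tokens realize all these curves, and five tokens suffice for exponential amplification. The same threshold $\rho=1$ separates convergence from cycling in finite classes. Thus anchored distillation is protected against drift in every student class exactly when its weights never increase with age.
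\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Recursive Learning, Meta-Teacher, Memory Weights, Worst-Case Analysis
\end{IEEEkeywords}

\subsection*{Why This Characterization Is Needed}
A meta-teacher that uses several generations must decide how much each one counts. Contraction arguments see the total weight of the students and give the same stability condition however that weight is divided. Yet distillation is usually performed because the student has limited capacity, and then contraction may be unavailable. In that regime, exchanging two weights can turn a scheme whose error always converges into one whose error can grow exponentially.

\section{Introduction}

Knowledge distillation~\cite{hinton} trains a student on the predictions of a teacher. Flouro and Chadwick~\cite{fc} study a recursive version in which the target is a meta-teacher anchored to the base teacher. They prove KL contraction for the one-generation mixture under realizability. Their axioms also admit generalized operators that use many generations, with exponential, recency-based or quality-based weights.

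We study these generalized operators without realizability and ask: \emph{given the weights, which error curves can occur?} A complete answer describes every guarantee on the errors that is robust to small perturbations and independent of the architecture.

\subsection{Contributions}

\begin{enumerate}
\item Error-Curve Characterization: For every finite window of positive weights, we determine the closure of the set of error curves (Theorem~\ref{thm:main}).
\item Sharp Trichotomy: We obtain optimal bounds for decreasing, nonincreasing and all other weights (Corollary~\ref{cor:tri}).
\item Fixed-Point Analysis: Cycles without ties exist exactly when some weight increases with age. Decreasing weights give convergence in a family of classes that includes standard networks with bounded parameters (Theorems~\ref{thm:cycle} and~\ref{thm:tame}).
\item Small Realizations: We realize the extremal curves with few tokens and with sparse linear students, and show how the vocabulary size limits the drift rate (Section~\ref{sec:vocab}).
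\end{enumerate}

\noindent Table~\ref{tab:comparison} compares these results with earlier guarantees. The necessity half of Theorem~\ref{thm:main} adapts a known energy argument for minimization with delay~\cite{mo,mil}. The main contribution is the converse, which shows that in KL geometry this argument loses nothing.

\subsection{Organization}

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:tools} gives three constructions. Section~\ref{sec:curves} characterizes error curves. Section~\ref{sec:fixed} treats fixed points and cycles, and Section~\ref{sec:vocab} treats vocabulary size and sparsity. Sections~\ref{sec:prior}--\ref{sec:conclusion} discuss earlier work, the choice of weights and open questions.

\section{Setup and Notation}
\label{sec:setup}

\subsection{Multi-Generation Distillation Setting}

\begin{definition}[Environment]
Inputs $x$ are drawn from a distribution on a finite or countable set. A \emph{model} assigns to each input a strictly positive distribution on $V\ge2$ tokens. For models $s,t$ and a base teacher $p$, put
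$$K(s,t)=\mathbb{E}_x\,\KL\big(s(\cdot|x)\,\|\,t(\cdot|x)\big),\qquad D(s)=K(p,s).$$
A \emph{student class} $\M$ is a set of models such that $K$ is finite on $\M\cup\{p\}$.
\end{definition}

\begin{definition}[Runs]
Given students $s_{g-m},\dots,s_{g-1}$, the meta-teacher for generation $g\ge1$ is
$$q_g=\alpha p+\sum_{j=1}^m v_j s_{g-j}.$$
A \emph{run} is a sequence $(s_g)_{g\ge1-m}$ in $\M$ with $K(q_g,s_g)\le K(q_g,s_{g-1})$ for all $g\ge1$. It is
\begin{itemize}
\item \emph{exact} if each $s_g$, $g\ge1$, minimizes $K(q_g,\cdot)$ over $\M$;
\item \emph{strict} if each of these minimizers is unique;
\item \emph{seeded} if $s_{1-m}=\dots=s_0$, so that it starts from a single student.
\end{itemize}
\end{definition}

Any training method that starts at the previous student and does not increase the population loss produces a run.

\subsection{Standing Assumptions}

Unless stated otherwise:
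\begin{enumerate}
\item Weights: $\alpha,v_1,\dots,v_m$ are fixed, positive, and sum to one.
\item Capacity: The class $\M$ is the same in every generation and need not contain $q_g$.
\end{enumerate}

Set $v_{m+1}=0$ and $u_j=v_j/\alpha$, so that $1+\sum_j u_j=1/\alpha$. Define
\begin{equation}\label{eq:F}
F_g(s):=D(s)+\sum_{j=1}^m u_jK(s_{g-j},s)=F_g(q_g)+\frac1\alpha K(q_g,s).
\end{equation}
The second equality holds because cross-entropy is linear in its first argument. Hence $F_g$ and the distillation loss rank students identically.

\begin{definition}[Memory Ratio and Error Curve]
The \emph{memory ratio} is $\rho=\max_{1\le j\le m}v_{j+1}/v_j$, and $J$ denotes an index attaining it. The \emph{error curve} of a run is $(D_g)_{g\ge0}$, where $D_g=D(s_g)$ for $g\ge1$ and $D_0=F_1(s_0)$.
\end{definition}

For a seeded run, $D_0=D(s_0)$. In general $D_0$ also counts the disagreement within the initial window. Note that $\rho\le1$ exactly when $v_1\ge\dots\ge v_m$, and that $J\le m-1$ when $m\ge2$.

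\section{Construction Principles for Student Classes}
\label{sec:tools}

\subsection{Motivation}

By \eqref{eq:F}, the dynamics depend only on the table of divergences among the teacher and the students. We will first design such a table and then find models that have it, as in the interpolation approach to worst-case optimization~\cite{thg}. In the constructions, the index $*$ denotes the teacher. In seeded runs, negative indices are read as $0$.

\subsection{Existence Results}

\begin{proposition}[Rank-One Token]\label{prop:rank}
Let $I$ be finite, and let $a,c\in[0,\infty)^I$ satisfy $a_ic_i=0$ for all $i$. Put $\pi_i=\delta a_i$ if $a_i>0$, and $\pi_i=\delta^2\exp(-c_i/\delta)$ otherwise. As $\delta\downarrow0$,
$$\pi_i\to0,\qquad \pi_i\log(\pi_i/\pi_h)\to a_ic_h\qquad(i,h\in I).$$
\end{proposition}

\begin{proof}
We have $\pi_i\log\pi_i\to0$, $\pi_i/\delta\to a_i$ and $-\delta\log\pi_h\to c_h$. The last limit uses $c_h=0$ when $a_h>0$.
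\end{proof}

\begin{proposition}[One-Way Token]\label{prop:oneway}
Let $I$ be finite and linearly ordered. There are $\pi_i=\pi_i(\delta)>0$ tending to zero as $\delta\downarrow0$ such that $\pi_i\log(\pi_i/\pi_h)$ tends to $0$ for $i\le h$ and to $\infty$ for $i>h$.
\end{proposition}

\begin{proof}
Give the largest index the value $\delta$, and give the predecessor of $i$ the value $\exp(-\pi_i^{-2})$. For small $\delta$ these values increase with $i$. If $i\le h$, then $|\pi_i\log(\pi_i/\pi_h)|\le\pi_h$. If $i>h$, the expression is at least $\pi_i\log\pi_i+1/\pi_i$.
\end{proof}

The last construction breaks ties by running a small realizable recursion alongside the main one.

\begin{proposition}[Clock]\label{prop:clock}
For $0<\eta<1/2$, put $z_*=1/2$, $z_0=1/2+\eta$ and $z_g=\alpha z_*+\sum_jv_jz_{g-j}$ for $g\ge1$. Let $y_i=(z_i,1-z_i)$ and
$$\Psi_g(h)=\KL(y_*\|y_h)+\sum_{j=1}^m u_j\KL(y_{g-j}\|y_h).$$
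Then $\Psi_g(h)>\Psi_g(g)$ for $g\ge1$ and $h\ne g$, and $\sup_{g,h}\Psi_g(h)\to0$ as $\eta\downarrow0$.
\end{proposition}

\begin{proof}
All $z_g$ lie in $(1/2,1/2+\eta]$, which gives the second claim. We have $z_1<z_0$, and inductively
$$z_g-z_{g+1}=\sum_jv_j(z_{g-j}-z_{g+1-j})\ge v_1(z_{g-1}-z_g)>0.$$
So the $y_i$ are distinct. By \eqref{eq:F}, $\Psi_g(h)-\Psi_g(g)=\KL(y_g\|y_h)/\alpha>0$.
\end{proof}

\section{Error-Curve Analysis}
\label{sec:curves}

\subsection{Admissible Sequences}

\begin{definition}[Admissibility]
For a nonnegative sequence $d_0,d_1,\dots$, finite or infinite, define
$$b_g=\sum_{h=1}^g\rho^{g-h}(d_{h-1}-d_h),\qquad e_g=d_g+b_g,$$
with $b_0=0$ and $\rho^0=1$. The sequence is \emph{admissible} if every $b_g\ge0$. It is \emph{padded} if $d_0=\dots=d_m$.
\end{definition}

\begin{remark}[Interpretation]
We have $b_{g+1}=\rho b_g+d_g-d_{g+1}$. Thus $b_g$ is a balance to which improvements are credited and from which deteriorations are paid, and it is multiplied by $\rho$ in every generation. Equivalently,
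\begin{equation}\label{eq:e}
e_{g+1}=d_g+\rho b_g=e_g+(\rho-1)b_g=\rho e_g+(1-\rho)d_g.
\end{equation}
\end{remark}

\subsection{Characterization Principle}

\begin{theorem}[Characterization of Error Curves]\label{thm:main}
Fix the weights and any $V\ge2$.
\begin{enumerate}
\item The error curve of every run is admissible.
\item For every infinite padded admissible sequence $(d_g)$ and every $\eps>0$, there are a teacher, a class containing it, and a strict seeded run with $|D_g-d_g|\le\eps$ for all $g\ge0$.
\item The infinite admissible sequences are exactly the uniform limits of error curves of strict runs.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Put $E_g=F_g(s_{g-1})$ and $L_g=F_g(s_g)$, so that $D_g\le L_g\le E_g$. Since $K(s_g,s_g)=0$,
\begin{equation}\label{eq:energy}
E_{g+1}=D_g+\sum_{j=1}^m u_{j+1}K(s_{g-j},s_g)
=L_g+\sum_{j=1}^m(u_{j+1}-u_j)K(s_{g-j},s_g).
\end{equation}
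The first expression is at most $D_g+\rho(L_g-D_g)$. Therefore
$$E_{g+1}-D_{g+1}\le\rho(E_g-D_g)+D_g-D_{g+1}.$$
Let $b_g$ be the balances of $(D_g)$. As $E_1-D_1=b_1$, induction gives $b_g\ge E_g-D_g\ge0$.

\emph{Part 2: the table.} On the index set $\{*,0,1,\dots\}$, put $T(*,*)=0$ and $T(*,h)=d_h$. For $i\ge0$, put
$$T(i,h)=\begin{cases}
b_h/u_J,& h=i+J,\\
0,& i\le h\le i+m,\ h\ne i+J,\\
B_i,&\text{otherwise, including }h=*,
\end{cases}
\qquad B_i=\frac{2+\max_{g\le i+m}e_g}{\min(u_1,u_m)}.$$
If this were the divergence table, candidate $h$ would have loss $\Phi_g(h)=T(*,h)+\sum_ju_jT(g-j,h)$ in generation $g$. Let $C_g=\{g-1,\dots,\max(g,m)\}$. We claim that
\begin{equation}\label{eq:ideal}
\Phi_g(h)=e_g\quad(h\in C_g),\qquad \Phi_g(h)\ge e_g+2\quad(h\notin C_g).
\end{equation}
If $g\le m$ and $h\in C_g$, padding gives $b_h=0$. All the entries $T(g-j,h)$ then vanish, and $\Phi_g(h)=d_0=e_g$. If $g>m$, then $\Phi_g(g)=d_g+b_g=e_g$, and \eqref{eq:e} gives
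$$\Phi_g(g-1)=d_{g-1}+\frac{u_{J+1}}{u_J}\,b_{g-1}=e_g.$$
If $h=*$ or $h<g-1$, the term $j=1$ is $u_1B_{g-1}\ge e_g+2$. If $h>\max(g,m)$, the term $j=m$ is $u_mB_{\max(g-m,0)}\ge e_g+2$. This proves \eqref{eq:ideal}.

\emph{Part 2: the models.} Assume $\eps<1$. It suffices to take $V=2$, since splitting a token into equal parts preserves all divergences. Choose the clock so that $\Psi_g(h)\le\eps$ for all $g,h$, and put
$$\gamma_g=\min_{h\in C_g\setminus\{g\}}\big(\Psi_g(h)-\Psi_g(g)\big)>0.$$
One input has probability $1/2$, and on it model $s_i$ predicts $y_i$. The other inputs are the ordered pairs $(i,h)$ of distinct indices, with probabilities $\mu_{ih}>0$ summing to $1/2$. On input $(i,h)$, the first token has probability
$$\delta\ \text{ under }s_i,\qquad
\delta^2\exp\!\Big(-\frac{T(i,h)}{\mu_{ih}\delta}\Big)\ \text{ under }s_h,\qquad
\delta^2\ \text{ under all other models}.$$
As $\delta\downarrow0$, the contribution of the second token to each divergence vanishes. By Proposition~\ref{prop:rank}, the divergence on this input tends to $T(i,h)/\mu_{ih}$ for the pair $(s_i,s_h)$, and to zero for every other ordered pair. The convergence is uniform over pairs because at most three predictions occur.

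Choose $\delta=\delta_{ih}$ so that all these divergences are within $\alpha\tau_{ih}$ of their limits, where
$$\tau_{ih}=\min\big(\{\eps\}\cup\{\gamma_g/3:\ C_g\cap\{i,h\}\ne\emptyset\}\big).$$
This number is positive because each index belongs to finitely many $C_g$. Let $p=s_*$ and $\M=\{s_*,s_0,s_1,\dots\}$. Summing over inputs shows that $K$ is finite on $\M$ and that
\begin{equation}\label{eq:close}
|D(s_h)-d_h|\le\eps,\qquad |F_g(s_h)-\Phi_g(h)|\le\eps.
\end{equation}
Here the clock contributes at most $\eps/2$, and so do the approximation errors, since $1+\sum_ju_j=1/\alpha$.

By \eqref{eq:ideal} and \eqref{eq:close}, $s_g$ strictly beats every candidate outside $C_g$. Now let $k\in C_g\setminus\{g\}$. On an input $(i,h)$ with $i,h\notin C_g$, the models $s_k$ and $s_g$ agree. The other pair inputs contribute a total error of at most $\gamma_g/6$ to each of the two losses. Hence
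$$F_g(s_k)-F_g(s_g)\ge\Phi_g(k)-\Phi_g(g)+\frac{\gamma_g}{2}-\frac{\gamma_g}{3}>0.$$
So $(s_g)$ is a strict seeded run.

\emph{Part 3.} Admissibility passes to limits. Conversely, given an admissible sequence, prepend $m$ copies of $d_0$. The result is padded and admissible. Apply Part~2 and restart the generation count at $m$. The new run is strict, and its initial term is $F_{m+1}(s_m)$. By \eqref{eq:ideal} and \eqref{eq:close}, this is within $\eps$ of $e_{m+1}=d_0$. The later terms are within $\eps$ of the given sequence by Part~2.
\end{proof}

\subsection{The Three Regimes}

\begin{corollary}[Sharp Trichotomy]\label{cor:tri}
For every anchor weight $\alpha\in(0,1)$ the following hold.
\begin{enumerate}
\item If $\rho<1$, every error curve converges and satisfies
$$D_h\le\rho D_0+(1-\rho)D_g\quad(h>g),\qquad
\sum_{g\ge0}(D_{g+1}-D_g)_+\le\frac{\rho}{1-\rho}D_0.$$
Both bounds are sharp for strict seeded runs.
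\item If $\rho=1$, then $D_g\le D_0$ for all $g$. Every padded sequence with $0\le d_g\le d_0$ is uniformly approximated by curves of strict seeded runs.
\item If $\rho>1$, then $\sum_{g\ge1}\rho^{-g}D_g\le D_0/(\rho-1)$. Conversely, every nonnegative $(d_g)_{g\ge1}$ with $\sum_g\rho^{-g}d_g<\infty$ is uniformly approximated by the tails $(D_{m+g})_{g\ge1}$ of strict seeded runs.
\end{enumerate}
In particular, all exact seeded runs in all classes have bounded error if and only if $v_1\ge\dots\ge v_m$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to consider admissible sequences.

Let $\rho<1$. By \eqref{eq:e}, $e_g$ is nonincreasing and $\sum_gb_g\le d_0/(1-\rho)$. So $d_g=e_g-b_g$ converges. For $h>g$ we have $d_h\le e_{g+1}\le\rho d_0+(1-\rho)d_g$. The second bound follows from $d_{g+1}-d_g\le\rho b_g$. The sequence $1,0,\rho,0,\rho^2,\dots$ is admissible and attains both bounds, also after padding.

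If $\rho=1$, then $b_g=d_0-d_g$.

If $\rho>1$, then \eqref{eq:e} gives
$$\rho^{1-g}e_g=d_0-(\rho-1)\sum_{h=1}^{g-1}\rho^{-h}d_h\qquad(g\ge1).$$
Since $e_g\ge0$, the series bound follows. Conversely, the choice $d_0=\rho\sum_{h\ge1}\rho^{-h}d_h$ gives $e_g\ge d_g$ for all $g$. Pad this sequence and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Skipped Generations]
Suppose $v_1,v_m>0$ but $v_J=0<v_{J+1}$ for some $J$. Then Part~2 of Theorem~\ref{thm:main} holds for \emph{every} nonnegative sequence with $d_0=\dots=d_{m+1}$. In the table, take $e_g=d_g$, and let $T(h-J,h)$ equal $d_{h+1}/u_{J+1}$ for $h>m$ and $0$ for $J\le h\le m$. Then $\Phi_g\ge e_g=\Phi_g(g)$ on $C_g$, and the rest of the proof is unchanged.
\end{remark}

\section{Fixed-Point Analysis}
\label{sec:fixed}

\begin{definition}[Fixed Point]
A student $s\in\M$ is a \emph{fixed point} if it minimizes $K(\alpha p+(1-\alpha)s,\cdot)$ over $\M$.
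\end{definition}

The fixed points do not depend on how $1-\alpha$ is divided among the generations. Whether a run approaches one does.

\subsection{Convergence and Cycles in Finite Classes}

\begin{theorem}[Cycle Criterion]\label{thm:cycle}
If $\rho\le1$, every strict run in a finite class is eventually constant. If $\rho>1$, then for every $N\ge m+2$ there is a strict run of least period $N$ with one input, $N+1$ tokens and $N$ students. The errors of these students can be taken arbitrarily close to any prescribed nonnegative values.
\end{theorem}

\begin{proof}
If $\rho\le1$, then \eqref{eq:energy} gives $E_{g+1}\le L_g\le E_g$. The last inequality is strict when $s_g\ne s_{g-1}$. Since $E_g$ takes finitely many values, the student changes finitely often.

Let $\rho>1$, let $(d_h)_{h\in\mathbb{Z}_N}$ be the prescribed errors, and fix $\bar e>\max_hd_h$. Put $T(*,h)=d_h$. For $i,h\in\mathbb{Z}_N$, put
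$$T(i,h)=\begin{cases}
(\bar e-d_h)/u_J,&h-i=J,\\
0,&h-i\in\{0,\dots,m\}\setminus\{J\},\\
2\bar e/\min_{j\le m}u_j,&\text{otherwise.}
\end{cases}$$
Realize column $h$ by one token from Proposition~\ref{prop:rank}, with $a_i=T(i,h)$ and $c$ the indicator of $h$. One more token takes the remaining probability.

Suppose the window consists of students $g-m,\dots,g-1$. The offsets $h-g+1,\dots,h-g+m$ all lie in $\{0,\dots,m\}$ only for $h=g$ and $h=g-1$. As $\delta\downarrow0$, the loss therefore tends to $\bar e$ for $h=g$, to $d_h+\rho(\bar e-d_h)>\bar e$ for $h=g-1$, and to at least $2\bar e$ otherwise. For small $\delta$, student $g$ is the unique minimizer for every $g\in\mathbb{Z}_N$.
\end{proof}

Only finitely many strict inequalities are involved, so these cycles survive small perturbations of the teacher, the students and the weights.

\subsection{Convergence in Parametric Classes}

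Call $\M$ \emph{definable} if it is definable in the real field with exponentiation, which is o-minimal~\cite{wilkie}. On finitely many inputs, a fixed network built from affine maps, ReLU, sigmoid and attention layers, with softmax output and parameters in a closed bounded box, gives a compact definable class.

\begin{theorem}[Convergence of the Students]\label{thm:tame}
Suppose there are finitely many inputs, each of positive probability, and $\M$ is compact and definable. If $\rho\le1$ and $v_1>v_2$, then every exact run satisfies $\sum_g\|s_g-s_{g-1}\|<\infty$ and converges to a fixed point.
\end{theorem}

\begin{proof}
We use \cite[Theorem~2.9]{abs} together with the Kurdyka--\L{}ojasiewicz property of definable functions~\cite{bdls}. These state that $\sum_g\|X_{g+1}-X_g\|<\infty$ if there are a proper, lower semicontinuous, definable function $f$ and constants $\kappa,\kappa'>0$ such that:
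\begin{itemize}
\item[(a)] $f(X_{g+1})+\kappa\|X_{g+1}-X_g\|^2\le f(X_g)$;
\item[(b)] the limiting subdifferential $\partial f(X_{g+1})$ contains a vector of norm at most $\kappa'\|X_{g+1}-X_g\|$;
\item[(c)] along a subsequence, $X_g\to\bar X$ and $f(X_g)\to f(\bar X)$.
\end{itemize}
Put $\Delta_g=\|s_g-s_{g-1}\|^2$. By \eqref{eq:energy} and Pinsker's inequality, $L_{g+1}\le L_g-\gamma\Delta_g$ for some $\gamma>0$. Extend $K$ to positive vectors using the summand $a\log(a/c)-a+c$. Let $X_g=(s_g,\dots,s_{g-m})$. As is usual for inertial methods~\cite{ipiano}, we add a quadratic correction to the energy:
\begin{align*}
f(t_0,\dots,t_m)&=D(t_0)+\sum_{j=1}^m u_jK(t_j,t_0)+Q,\\
Q&=-\gamma\|t_0-t_1\|^2+\gamma\sum_{l=0}^{m-1}\frac{m-l}{m+1}\|t_l-t_{l+1}\|^2.
\end{align*}
Set $f=+\infty$ outside $\M^{m+1}$. This function is definable and is continuous on its compact domain, so (c) holds. Condition (a) follows from
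$$f(X_{g+1})-f(X_g)\le-\gamma\Delta_{g+1}+\frac{\gamma}{m+1}\Big(m\Delta_{g+1}-\sum_{l=0}^{m-1}\Delta_{g-l}\Big)=-\frac{\gamma}{m+1}\|X_{g+1}-X_g\|^2.$$
By exactness, $-\nabla F_g(s_g)$ is a Fr\'echet normal to $\M$ at $s_g$. Hence $\partial f(X_g)$ contains
$$\nabla Q(X_g)+\big(0,\ u_1\nabla_1K(s_{g-1},s_g),\ \dots,\ u_m\nabla_1K(s_{g-m},s_g)\big),$$
where $\nabla_1$ is the gradient in the first argument. This vector is a Lipschitz function of $X_g\in\M^{m+1}$ that vanishes when all components agree. Its norm is thus $O(\max_{j\le m}\|s_{g-j}-s_g\|)=O(\|X_g-X_{g-1}\|)$, which proves (b).

So $s_g$ converges. Passing to the limit in $K(q_g,s_g)\le K(q_g,s)$ for each $s\in\M$ shows that the limit is a fixed point.
\end{proof}

\section{Vocabulary and Sparsity Perspective}
\label{sec:vocab}

\begin{remark}[Scope]
Theorem~\ref{thm:main} uses infinitely many inputs. This is necessary for a single unbounded exact run, because with finitely many inputs
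$$D_g\le F_g(s_0)\le\alpha^{-1}\max_{x,a}\log\frac1{s_0(a|x)}.$$
This bound does not control $D_g/D_0$, however. We now show that over any finite horizon, one input and a vocabulary independent of the horizon suffice.
\end{remark}

\subsection{Realization with Few Tokens}

\begin{theorem}[Single-Input Realization]\label{thm:small}
Let $m\ge2$, $G>m$ and $\eps>0$, and let $d_0,\dots,d_G$ be padded and admissible. If $V\ge m+6$, there is a seeded run on one input, strict through generation $G$, with $|D_g-d_g|\le\eps$ for $g\le G$. Its class has $G+2$ members and contains the teacher.

If $\rho\ge1$ and the set $P=\{h\le G:b_h>0\}$ meets $n$ residue classes modulo $m+2$, then $V\ge n+4$ suffices.
\end{theorem}

\begin{proof}
We may assume that
\begin{equation}\label{eq:forward}
d_h\ge e_g\qquad\text{whenever }h\notin P\text{ and }g\le h.
\end{equation}
For $\rho\ge1$ this holds because $d_h=e_h$ off $P$ and $e_g$ is nondecreasing. For $\rho<1$, add to $d$ a small positive padded sequence that decreases strictly from index $m$ onward. Then $P=\{m+1,\dots,G\}$, and \eqref{eq:forward} follows from padding. In either case let $n\le m+2$ be the number of residue classes that $P$ meets.

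\emph{Memory tokens.} Fix $0<\lambda<1$. For each of the $n$ classes, let $P'$ be the part of $P$ in that class. The blocks $[h-m,h]$, $h\in P'$, lie in $[1,G]$, and any two are separated by at least one index. Use one rank-one token with
$$a_{h-J}=\lambda^h,\qquad c_h=\frac{b_h}{u_J\lambda^h}\qquad(h\in P').$$
Put $a_i=1$ for the indices $i\in[0,G]$ outside all these blocks. All other entries of $a$ and $c$, including the teacher's, are zero.

In generation $g$, this token adds $A_gc_h$ to the limiting loss of candidate $h$, where $A_g=\sum_ju_ja_{g-j}$. For $h\in P'$ we have $A_h=u_J\lambda^h$ and $A_{h+1}=u_{J+1}\lambda^h$. For every other $g$, the window $[g-m,g-1]$ contains an index outside all blocks. Since $J\le m-1$, in every case $A_g\ge\lambda^g\min_{j\le m}u_j$. Consequently, for $h\in P'$,
\begin{equation}\label{eq:memory}
A_hc_h=b_h,\qquad A_{h+1}c_h=\rho b_h,\qquad
A_gc_h\ge\frac{b_h\min_{j\le m}u_j}{\lambda u_J}\quad(g<h).
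\end{equation}
Choose $\lambda$ so that the last bound exceeds $\max_{g\le G}e_g$ for every $h\in P$.

\emph{Error token.} Use one more rank-one token with $a$ the indicator of $*$, $c_*=0$ and $c_h=d_h$. Let $\Phi_g(h)$ be the limiting loss from these $n+1$ tokens. By \eqref{eq:e}, \eqref{eq:forward} and \eqref{eq:memory},
$$\Phi_g(g)=\Phi_g(g-1)=e_g,\qquad \Phi_g(h)\ge e_g\quad(h>g).$$

\emph{Remaining tokens.} Add a one-way token for the order $*<0<\dots<G$. If $V>n+4$, give each surplus token probability $\delta$ under all models. Finally, model $s_i$ divides its remaining probability between two tokens in the proportions $y_i$ of the clock.

As $\delta\downarrow0$, we get $F_g(s_h)\to\infty$ if $h=*$ or $h<g-1$. For $h\ge g-1$, we get $F_g(s_h)\to\Phi_g(h)+\Psi_g(h)$, and this limit is uniquely minimized at $h=g$. Also $D(s_h)\to d_h+\KL(y_*\|y_h)$. Choose $\eta$ and then $\delta$ small enough.
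\end{proof}

\subsection{Drift Rate Characterization}

Let $R_G(V)$ be the supremum of $D_G/D_0$ over exact seeded runs with one input, $V$ tokens and $D_0>0$.

\begin{theorem}[Dependence on Vocabulary Size]\label{thm:rate}
Let $\rho>1$ and $G>m$.
\begin{enumerate}
\item $R_G(2)=1$.
\item If $V\ge5$ and $n=\min(V-4,m+2)$, then
$$\rho^{\,n(G-m-1)/(m+2)}\le R_G(V)\le\rho^{G-1}.$$
In particular, $R_G(V)^{1/G}\to\rho$ when $V\ge m+6$.
\item If $m=2k$, $v_1=\dots=v_k$ and $v_{k+1}=\dots=v_{2k}=\rho v_1$, then
$$\log R_G(V)\le(\rho-1)(V+1)\lceil G/k\rceil.$$
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Identify models with points of $(0,1)$, and assume by symmetry that $s_0>p$. Then $\{t:D(t)\le D_0\}=[\ell,s_0]$ for some $\ell<p$. Suppose all earlier students lie in this interval, so that $q=q_g$ does too. The function $K(q,\cdot)$ decreases strictly up to $q$ and increases strictly afterwards. Thus $s_0$ beats every $t>s_0$.

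Now let $t<\ell$. If $q<p$, some earlier student lies in $[\ell,q]$ and beats $t$. If $q\ge p$, then $s_0$ beats $t$, because $K(q,t)-K(q,s_0)$ is increasing in $q$ and positive at $q=p$. Hence $s_g\in[\ell,s_0]$. A singleton class attains the ratio $1$.

\emph{Part 2.} The upper bound follows from $e_1=d_0$ and $e_{g+1}\le\rho e_g$. For the lower bound, let $P$ consist of those $g\in[m+1,G-1]$ that are congruent to one of $m+1,\dots,m+n$ modulo $m+2$. Then $|P|\ge n(G-m-1)/(m+2)$. Put $d_0=1$. By \eqref{eq:e}, $e_g$ is determined by the earlier terms, so we may set $d_g=0$ for $g\in P$ and $d_g=e_g$ otherwise. This sequence is padded and admissible, has $b_g>0$ exactly on $P$, and has $d_G=\rho^{|P|}$. Apply Theorem~\ref{thm:small} and let $\eps\downarrow0$. The class is finite, so the run extends exactly beyond $G$.

\emph{Part 3.} If $L_g=0$ for some $g\le G$, then \eqref{eq:energy} gives $D_G=0$. Otherwise, for a block $I$ of at most $k$ consecutive generations in $[1,G]$, put
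$$W_{ig}=u_1K(s_{i-k},s_g)/L_g\qquad(i,g\in I).$$
The lags $g-i+k$ lie in $[1,m]$, and $u_j\ge u_1$ for $j\le m$. So $W$ is nonnegative with column sums at most one, and its eigenvalues have modulus at most one. The formula $K(s,t)=\sum_as(a)\log s(a)-\sum_as(a)\log t(a)$ shows that $W$ has rank at most $V+1$. Therefore $\operatorname{tr}W\le V+1$.

By \eqref{eq:energy}, $E_{g+1}\le(1+(\rho-1)W_{gg})E_g$. Each block thus multiplies $E_g$ by at most $\exp((\rho-1)(V+1))$. Since $E_1=D_0$ and $D_G\le E_G$, the bound follows.
\end{proof}

For the weights in Part~3, with $1<\rho\le2$ and $V\ge5$, the worst-case exponential growth rate is therefore $\min(1,V/m)\log\rho$ up to absolute constants. In particular, the linear dependence on $m$ in Theorem~\ref{thm:small} is necessary.

\subsection{Sparse Students}

The classes above are lists of models. A sparsity constraint produces the same behavior.

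\begin{proposition}[Realization by Sparse Linear Students]
Up to a common positive scale factor, the finite curves of Theorem~\ref{thm:small} are limits of curves of exact seeded runs on two inputs in classes
$$\Big\{x\mapsto\softmax\Big(\sum_h\theta_h\phi_h(x)\Big):\ \theta\text{ has at most one nonzero entry}\Big\}.$$
\end{proposition}

\begin{proof}
Take $p,s_0,\dots,s_G$ and the losses $F_g$ from that theorem, and fix a nonconstant $w\in\mathbb{R}^V$. The first input has probability $\lambda$, teacher $p$ and features $\phi_h=\log s_h$ for $0\le h\le G$. The second has teacher $\softmax(w)$ and features $\phi_h=w$. Write $(h,t)$ for the student with $\theta_h=t$, and start from $(0,1)$.

The function $H(t)=\KL(\softmax(w)\|\softmax(tw))$ is convex and coercive, with $H(1)=H'(1)=0<H''(1)$. In particular, minimizers exist. We show by induction that for small $\lambda$, the student of generation $g\le G$ is $(g,t_g)$ with $t_g=1+o(\sqrt\lambda)$.

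Given this for earlier generations, the candidate $(g,1)$ has loss $\lambda F_g(s_g)+o(\lambda)$ in the normalization \eqref{eq:F}. A minimizer $(h,t)$ therefore has $H(t)=O(\lambda)$, so $t\to1$. Its loss is then at least $(1-\lambda)H(t)+\lambda F_g(s_h)+o(\lambda)$. Strictness forces $h=g$, and then $H(t)=o(\lambda)$. This completes the induction, and the errors are $\lambda D(s_g)+o(\lambda)$.
\end{proof}

\section{Comparison to Prior Frameworks}
\label{sec:prior}

\subsection{Framework Positioning}

Earlier analyses obtain convergence or error bounds from assumptions on how well, or how smoothly, a student fits its target. Our results describe what remains when those assumptions are removed.

\begin{table}[t]
\centering
\caption{Guarantees for Recursive Training on Mixtures}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
\textbf{Framework}&\textbf{Assumption on Fitting}&\textbf{Conclusion}\\
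\midrule
Flouro and Chadwick~\cite{fc}&Realizability&KL contraction\\
Hardt~\cite{hardt}&Unrestricted population fit&Exact convergence criteria\\
Bertrand et al.~\cite{bertrand}&Local regularity, enough real data&Local stability\\
Fu et al.~\cite{fu}&Diffusion or kernel estimators&Total variation bounds\\
Ng and Dodgson~\cite{ng}&Lipschitz fitting and collection&Sufficient condition for contraction\\
\textbf{This work}&\textbf{Descent in an arbitrary class}&\textbf{All error curves, up to closure}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key Distinctions}

\emph{From Realizable Recursions.}
If $s_g=q_g$, convexity gives $D(s_g)\le\sum_jv_jD(s_{g-j})$, so all weights yield geometric convergence. This is the regime of the contraction theorem in~\cite{fc} and of the population language-model recursion in~\cite{hardt}. Corollary~\ref{cor:tri} shows that the protection against drift attributed to anchoring in~\cite{fc} does not extend to generalized operators on arbitrary classes, even when the class contains the teacher.

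\emph{From Contraction with Finite Windows.}
Ng and Dodgson~\cite{ng} use the same window mixture and prove contraction when the total student weight times two Lipschitz constants is below one. Their condition does not involve the individual age weights. KL projection onto a nonconvex class can be discontinuous, and in that generality we find that the age weights decide stability while the total weight does not.

\emph{From Data Accumulation.}
Gerstgrasser et al.~\cite{gerst} show that accumulating data keeps the error bounded in linear regression. Ferbach et al.~\cite{ferbach} observe that exact likelihood retraining becomes constant when all past generations keep fixed relative weights. Exact accumulation is a boundary case of Proposition~\ref{prop:adaptive} below.

\emph{From Minimization with Delay.}
Mili\v{s}i\'c and Oelz~\cite{mo} and Mili\v{s}i\'c~\cite{mil} prove energy decay for models with quadratic penalties on past states whose weights decay with age. Identity \eqref{eq:energy} is the discrete KL form of that calculation. The converse depends on the freedom of KL divergence tables, which need not be symmetric or satisfy any triangle inequality. The form of our question follows Greenbaum, Pt\'ak and Strako\v{s}~\cite{gps}, who characterized the residual curves of GMRES.

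\section{Practical Weighting Criteria}

\subsection{Fixed Windows}

Exponential weights $v_j\propto\beta^j$ with $0<\beta<1$ have $\rho=\beta$. By Corollary~\ref{cor:tri}, they retain forever a fraction $1-\beta$ of any improvement over the initial student. A uniform window with $m\ge2$ has $\rho=1$. It never does worse than the initial student, but it can lose essentially all of its gains. Giving the newest student the largest weight is not enough for stability, as Appendix~A shows.

\subsection{Adaptive Weights}

\begin{proposition}[Time-Varying Schedules]\label{prop:adaptive}
Let $q_g=\alpha_gp+\sum_{i=0}^{g-1}w_{g,i}s_i$ be a convex combination with $\alpha_g>0$, whose weights may depend on the past. Suppose $K(q_g,s_g)\le K(q_g,s_{g-1})$ and, for some $\rho\ge0$,
$$w_{g+1,i}/\alpha_{g+1}\le\rho\,w_{g,i}/\alpha_g\qquad(0\le i<g).$$
Then $(D(s_g))_{g\ge0}$ is admissible for this $\rho$.
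\end{proposition}

\begin{proof}
Define $F_g$, $E_g$ and $L_g$ with the coefficients $w_{g,i}/\alpha_g$. Then $E_1=D(s_0)$ and $E_{g+1}\le D_g+\rho(L_g-D_g)$. The proof of Theorem~\ref{thm:main}, Part~1, applies.
\end{proof}

For example, fix $\alpha$, give each student a permanent quality score $\omega_i>0$, and use $w_{g,i}=(1-\alpha)\omega_i/\sum_{k<g}\omega_k$. The hypothesis holds with $\rho=1$, so no student is worse than the first, whatever the scores.

\section{Conclusion}
\label{sec:conclusion}

For arbitrary student classes, the error curves of anchored recursive distillation are determined, up to closure, by the largest ratio of consecutive age weights. Weights that never increase with age prevent drift. Any increase, however small, permits exponential drift and cycles at every anchor weight below one.

\subsection{Future Directions}

These are worst-case results for population losses, and the constructions use very small probabilities. We leave open:
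\begin{itemize}
\item \emph{Restricted models.} Which error curves remain possible when all logits are bounded?
\item \emph{Smallest vocabulary.} On one input, two tokens never permit drift, and five permit it whenever $\rho>1$. The cases of three and four tokens are not settled here.
\item \emph{Start-up.} Theorem~\ref{thm:main} is an equivalence when the initial window is free. For seeded runs, its converse uses $m$ generations of padding, and we have not classified other behavior during those generations.
\end{itemize}

\section*{Appendix A: Toy Illustration (A Cycle on Three Tokens)}

Take one input, the uniform teacher, and the class consisting of
$$A=(0.9,0.09,0.01),\qquad B=(0.09,0.01,0.9),\qquad C=(0.01,0.9,0.09).$$
The three students have the same error, so $\alpha$ does not affect their ranking. Their divergences are
$$K(A,B)=K(B,C)=K(C,A)\approx2.225,\qquad K(B,A)=K(C,B)=K(A,C)\approx3.821.$$
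Start from the window $(s_{-2},s_{-1},s_0)=(A,B,C)$. The table gives the memory part of each candidate's loss, with the weights scaled to integers.

\begin{center}
\begin{tabular}{c|ccc}
\toprule
$v_1:v_2:v_3$&$A$&$B$&$C$\\
\midrule
$4:3:1$&20.36&17.51&\textbf{10.50}\\
$4:1:3$&\textbf{12.72}&21.96&13.69\\
\bottomrule
\end{tabular}
\end{center}

\emph{Case 1: Decreasing Weights ($\rho=3/4$).}
The run selects $C$. It selects $C$ again from the windows $(B,C,C)$ and $(C,C,C)$, and so is constant from then on.

\emph{Case 2: Two Weights Exchanged ($\rho=3$).}
The run selects $A$. By symmetry it continues $B,C,A,\dots$ forever, for every $\alpha<1$, although the newest student still has the largest memory weight.

\end{document}
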